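# Resetting vicious walkers and the critical Dyson index β = 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Brownian particles on a ring of length $N$, each reset independently at rate $r$ to a uniformly random position. The system is killed when two particles meet, and also at an inverse-square rate parametrized by $\beta\ge2$. For $r=0$, conditioning on survival gives the circular Dyson Brownian motion with index $\beta$. For $r>0$, the conditioning suppresses resets, and we show that the outcome for large $N$ changes at $\beta=8$. For $2\le\beta<8$ and $r\le1$, the fraction of resets that remains is of exact order $r^{\beta/(8-\beta)}$, which is $r^{1/3}$ for vicious walkers. At $\beta=8$ it is positive, but smaller than any power of $r$. For $\beta>8$ it is $O(1/N)$ at small $r$ and of order one at large $r$. In each of these regimes, the limiting gas is number rigid exactly when this fraction vanishes. We also show, for $\beta\ge2$ and $\beta\ne8$, that the largest condensate fraction of a Calogero–Sutherland state with excess energy $\varepsilon\le1$ per particle is of exact order $\varepsilon^{\min(\beta/8,1)}$ for large $N$.

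## I. Introduction

Dyson Brownian motion (DBM) describes particles that diffuse and repel each other logarithmically, with a strength set by the Dyson index $\beta$ [2]. For $\beta=2$ it also describes independent Brownian particles conditioned never to meet, known as vicious walkers [3,4]. Its stationary state, the log-gas, is very rigid. In infinite volume, the particles outside an interval determine how many lie inside it [5]. This property is called *number rigidity* [6].

Stochastic resetting works against this order, because a reset particle forgets where it was [7,8]. Biroli, Majumdar and Schehr [1] brought the two mechanisms together by resetting all the particles of a DBM simultaneously. They computed the stationary state, found that the rigid gas becomes "fluffy", and related the case $\beta=2$ to resetting vicious walkers. Later work treats partial resets of a non-interacting gas [9] and resetting in tridiagonal matrix models [10].

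In Ref. [1] the resets are imposed on the DBM from outside. They occur at rate $r$ however strong the repulsion is, and the macroscopic scaling functions do not depend on $\beta$. For vicious walkers there is another natural order of operations: let each walker be a resetting Brownian motion, and *then* condition on survival. A reset now leaves a hole in one place and an extra particle in another, which makes survival less likely. The repulsion can therefore suppress the resets, and one can ask which of the two wins.

We answer this question on a ring with uniform resetting, for every $\beta\ge2$. There is no renewal equation here, and we know of no exact solution. We consider the following observables.

- The fraction of resets that remains after conditioning, together with the decay rate of the survival probability.
- The largest condensate fraction that the associated quantum gas can reach at a given energy.
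- The number of particles in an interval, and in particular its rigidity.

The quantum gas is the Calogero–Sutherland model [11], which at $\beta=2$ is the Tonks–Girardeau gas. Resetting couples to the occupation of its zero-momentum mode. The ground state has no condensate [12,13], and its one-body density matrix decays as $|x|^{-\beta/4}$ [14]. For weakly coupled one-dimensional Bose gases, bosonization and mean-field theory predict a condensate fraction that grows as the coupling to the power $1/(4K_{\rm L}-1)$, where $K_{\rm L}$ is the Luttinger parameter [15,16]. With $K_{\rm L}=2/\beta$, this is the exponent found below, and it diverges at $\beta=8$. Its value is thus anticipated by those works. Our contribution is a proof for a microscopic model, including the regimes at and beyond the threshold. Ground-state correlations alone do not give this, since the relevant states have an extensive excess energy.

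The proof borrows several ideas. These are the two-sided deformations of Mermin–Wagner arguments [17], conditioning on nested boxes [18], the convexity of conditioned log-gases [19], moment bounds from loop equations [20], and an orthogonality relation due to Clark [21].

Section II defines the model and states the results. Section III derives them from four lemmas, which are proved in Appendices A–C. Section IV lists the questions left open.

## II. The model and the main results

### A. The model

Let $\mathbb T=\mathbb R/N\mathbb Z$, let $|x|$ be the distance from $x$ to $0$, and put
$$d(x)=\frac N\pi\Big|\sin\frac{\pi x}N\Big|,\qquad k(z)=\frac\pi N\cot\frac{\pi z}N,\qquad \Delta=\frac\beta8 .$$
Throughout, $\beta\ge2$ is fixed. The positive constants $c,C$ depend only on $\beta$ unless stated otherwise. Let $\mathcal X_n$ be the space of $n$-point subsets of $\mathbb T$, with measure $dx_1\cdots dx_n/n!$. A *state* is a unit vector of $L^2(\mathcal X_n)$.

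**Without resetting.** Take $n\le N$ independent Brownian particles with diffusion constant one. Kill the system when two of them meet, and also at rate
$$V(X)=\frac{\beta(\beta-2)}2\sum_{i<j}d(x_i-x_j)^{-2}.$$
The case $\beta=2$ is that of vicious walkers. The generator is $-H_n$, where $H_n=-\sum_i\partial_i^2+V$ with Dirichlet conditions at coincidences. Its ground state and energy are [11]
$$\Omega_n\propto\prod_{i<j}d(x_i-x_j)^{\beta/2},\qquad E_n=\frac{\pi^2\beta^2n(n^2-1)}{12N^2}.$$
Conditioning on survival for all times gives the circular DBM, with stationary density $\Omega_n^2$. The excess energy of a state is
$$\mathcal E(\Psi)=\langle\Psi,(H_n-E_n)\Psi\rangle=\int|\nabla(\Psi/\Omega_n)|^2\,\Omega_n^2 .$$

**With resetting.** Now let each particle also jump, independently and at rate $r$, to a uniform point of $\mathbb T$. Define
$$(B\Psi)(X)=\int_{\mathbb T}\Psi(X\cup x)\,dx,\qquad f(\Psi)=\frac{\|B\Psi\|^2}{nN}\in[0,1].$$
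The operator $B^*B/N$ counts particles of zero momentum, so $f(\Psi)$ is the condensate fraction. The generator becomes $-[H_n+r(n-B^*B/N)]$. For $n=N$, the survival probability therefore decays at the exponential rate
$$\theta_N(r)=E_N+rN-Ng_N(r),\qquad g_N(r)=\max_\Psi\Big\{rf(\Psi)-\frac{\mathcal E(\Psi)}N\Big\}.\tag{1}$$
Here $E_N+rN$ is the decay rate one would get if every reset were fatal.

By the Perron–Frobenius theorem, the maximum is attained at a unique positive state $\Psi_r$, which is rotation invariant. The process conditioned to survive forever is the Doob transform by $\Psi_r$. It is reversible, with stationary density $\Psi_r^2$, and a particle jumps from $x$ to $dy$ at rate $(r/N)\,\Psi_r(X\cup y)/\Psi_r(X\cup x)\,dy$. The mean number of resets per unit time is thus $rNf_N(r)$, where
$$f_N(r)=f(\Psi_r).$$
So $f_N(r)$ is the *fraction of resets that remains* after conditioning. By (1), $0\le g_N(r)/r\le f_N(r)$, and $g_N(r)/r$ is nondecreasing in $r$.

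### B. Main results

**Resetting fraction and survival rate.**

**Theorem 1.** *The following hold for each fixed $r$ and all sufficiently large $N$.*

*(a) If $2\le\beta<8$ and $0<r\le1$, then*
$$c\,r^{\beta/(8-\beta)}\le g_N(r)/r\le f_N(r)\le C\,r^{\beta/(8-\beta)}.$$

*(b) If $\beta=8$ and $0<r\le1$, then*
$$e^{-C/r}\le g_N(r)/r\le f_N(r)\le Ce^{-c/\sqrt r}.$$

*(c) If $\beta>8$, there are $0<r_0<r_1<\infty$ such that $f_N(r)\le C/N$ for $0<r\le r_0$, and $f_N(r)\ge c$ for $r\ge r_1$.*

Thus a positive fraction of the resets remains for every $r>0$ if and only if $\beta\le8$. For $\beta>8$ and small $r$, the whole gas makes only $O(1)$ resets per unit time. For vicious walkers at small $r$, the theorem says that $\theta_N/N$ lies below $\pi^2/3+r$ by an amount of exact order $r^{4/3}$.

The threshold has a simple interpretation. Letting the gas absorb extra particles on a length scale $\xi$ costs an energy $\xi^{-2}$ per particle, and gains $r\xi^{-\beta/4}$. At large $\xi$ the gain dominates when $\beta<8$. The main difficulty is to prove that no other strategy does better.

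**Condensate fraction.**

**Theorem 2.** *Let $\beta\ge2$, $\beta\neq8$, $\kappa=\min(\beta/8,1)$ and $0<\varepsilon\le1$. Every state on $\mathcal X_N$ with $\mathcal E(\Psi)\le\varepsilon N$ satisfies*
$$f(\Psi)\le C(\varepsilon+1/N)^{\kappa}.$$
*For fixed $\varepsilon$ and all large $N$, some such state has $f(\Psi)\ge c\,\varepsilon^\kappa$.*

**Counting statistics.** Fix $r>0$. Let $\mathcal P$ be any subsequential local limit of the law $\Psi_r^2$ as $N\to\infty$. It is a stationary point process on $\mathbb R$. It is called number rigid if the number of points in each bounded interval is almost surely a function of the configuration outside that interval.

**Theorem 3.** *(a) If $\beta>8$ and $r\le r_0$, then $\mathcal P$ is number rigid, and the number of points in $[-L,L]$ has variance $O(\log L)$ as $L\to\infty$.*

*(b) If $2\le\beta\le8$ and $r>0$, or if $\beta>8$ and $r\ge r_1$, then $\mathcal P$ is not number rigid.*

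## III. Derivation of the results

### A. Local structure of the gas

We first choose a small constant $\delta_*$, then a large constant $s_0$, and then take $N$ large. All scales $s$ satisfy $s_0\le s\le N/100$, and all densities $\rho$ lie in $[2/3,4/3]$. We write $\mathbb P_\Psi,\mathbb E_\Psi$ for the law $\Psi^2$.

For a configuration $X$ and $\eta=\operatorname{Im}z>0$, let $S(z)=\sum_{x\in X}k(z-x)$. A function of $z$ is *$(s,\delta,\rho)$-flat* if it is within $\delta$ of $-i\pi\rho$ on
$$R(s,\delta)=\{|\operatorname{Re}z|\le4s,\ \delta s\le\operatorname{Im}z\le4s\}.$$

**Lemma 1.** *Let $p\ge2$ and $N/2\le n\le N$. Let $\Psi$ be a real rotation-invariant state on $\mathcal X_n$ with $\mathcal E(\Psi)\le\varepsilon N$, and put $W=S+i\pi n/N$. There are constants $C_p,\eta_p$ such that*
$$\mathbb E_\Psi\min(|W|^2,|W|^p)\le C_p(\varepsilon+\eta^{-p})\qquad(\eta_p\le\eta\le N).\tag{2}$$
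*If $\delta\le1$, $|n/N-1|\le\delta/10$ and $\delta s\ge2\eta_p$, then*
$$\mathbb P_\Psi\big(S\text{ is not }(s,\delta,1)\text{-flat}\big)\le C_p\delta^{-p-2}\big(\varepsilon+(\delta s)^{-p}\big).\tag{3}$$

**The gas in a box.** We will compare systems of $M$ and $M+1$ particles, where $N-\sqrt N\le M<N$. To remove a particle near the origin we use
$$(b\Psi)(X)=\int_{-1}^1\Psi(X\cup x)\,dx,\qquad \|b\Psi\|^2\le2\int\#(X\cap[-1,1])\,\Psi^2 .\tag{4}$$
The *exterior* of a configuration at scale $s$ is its part $Y$ outside $I_s=(-s,s)$. Put $m=M-\#Y$ and $S_Y(z)=\sum_{y\in Y}k(z-y)$. We call $Y$ *admissible* if
$$1\le m\le4s,\qquad \#(Y\cap[s,2s])\ge s/2,\qquad |S_Y(is)|\le20 .$$

Let $\Omega_Y$ and $\Omega_Y^+$ be the states of $m$ and $m+1$ particles in $I_s$ that are proportional to $\Omega_M(\cdot\cup Y)$ and $\Omega_{M+1}(\cdot\cup Y)$. Let $\mu_Y$ and $\mu_Y^+$ be their laws. Define an overlap and a probability measure by
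$$\omega(Y)=\langle\Omega_Y,b\,\Omega_Y^+\rangle,\qquad \nu_Y(dx,dX)=\omega(Y)^{-1}\,1_{|x|\le1}\,\Omega_Y(X)\,\Omega_Y^+(X\cup x)\,dx\,dX .$$
Each of the three measures $\mu_Y,\mu_Y^+,\nu_Y$ keeps its form when conditioned on the exterior of a smaller box. Under all three, $S$ is computed from $X\cup Y$. In particular, under $\nu_Y$ it omits $x$.

Let $\bar S_Y$ be the mean of $S$ under $\mu_Y$. We call $Y$ *$(s,\delta,\rho)$-good* if it is admissible and $\bar S_Y$ is $(s,\delta,\rho)$-flat. Let $\mathcal D(s,\delta)$ be the event that $Y$ is admissible and $|S-\bar S_Y|>\delta$ somewhere on $R(s,\delta)$.

**Lemma 2.** *(i) If $Y$ is admissible, then $\mu_Y$ and $\mu_Y^+$ satisfy the Poincaré and logarithmic Sobolev inequalities with constant $Cs$.*

*(ii) If $Y$ is admissible and $s^{-1/10}\le\delta\le1$, then $\mathcal D(s,\delta)$ has probability at most $e^{-c\delta^6s^2}$ under each of $\mu_Y,\mu_Y^+,\nu_Y$.*

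*(iii) Let $\delta\le\delta_*$. If a configuration of $M$ or $M+1$ points has $(s,\delta/2,\rho)$-flat $S$ and lies outside $\mathcal D(s,\delta/2)$, then its exterior is $(s,\delta,\rho)$-good.*

A configuration $X$ is *$(s,\rho,A)$-regular* if $\sum_{x\in X}(s^2+x^2)^{-1}\le A/s$ and
$$\big|\#\{x\in X\text{ between }0\text{ and }y\}-\rho|y|\big|\le A\Big(\frac{y^2}s+(1+|y|)^{39/40}\Big)\qquad(|y|\le s).\tag{5}$$
Moving each point by at most $1$ preserves regularity, with a larger constant that depends only on $A$.

**Lemma 3.** *Let $Y$ be $(s,\delta,1)$-good, with $s^{-1/20}\le\delta\le\delta_*$. There is $\rho_Y=1+O(\delta)$ such that $X\cup Y$ is $(s,\rho_Y,C)$-regular with $\nu_Y$-probability at least $1/2$.*

**Making room for a particle.** Fix $x\in[-1,1]$ and $4\le a\le s/2$. A *step of width $a$* is a function $w\in C^1(\mathbb T)$ that vanishes at $x$ and wherever $|y|>As$, and satisfies
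$$|w'|\le\frac Aa\ \text{ on }[-a,a],\qquad |w'|\le\frac As\ \text{ elsewhere},\qquad \Big|w(a)-w(-a)-\frac1\rho\Big|\le\frac{Aa}s .$$

**Lemma 4.** *Let $X\in\mathcal X_M$ be $(s,\rho,A)$-regular, and let $w_1,w_2$ be steps of widths $a_1\le a_2$. Let $v=\alpha_1w_1+\alpha_2w_2$ with $|\alpha_i|\le1$ and $|v'|\le1/2$. Put $T=\mathrm{id}+v$, $J=\prod_{y\in X}T'(y)$, $\ell_i=\log(s/a_i)$ and*
$$Q=\alpha_1^2(\ell_1-\ell_2)+(\alpha_1+\alpha_2)^2\ell_2 .$$
*Then, with $\Lambda_X(v)$ linear in $v$ and with errors depending only on $A$ and $\beta$,*
$$\log\frac{\Omega_M(TX)\sqrt J}{\Omega_M(X)}=\Lambda_X(v)-\frac\beta4Q+O(1),$$
$$\log\frac{\Omega_{M+1}(TX\cup x)\sqrt J}{\Omega_{M+1}(X\cup x)}=\Lambda_X(v)-\frac\beta4Q+\frac\beta2(\alpha_1\ell_1+\alpha_2\ell_2)+O(1).$$

We have no control of $\Lambda_X$, so we always arrange for it to cancel. For one step $w$ of width $a$, take $T_\pm=\mathrm{id}\pm w/2$, with Jacobians $J_\pm$. Adding the two formulas gives
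$$\Omega_M(T_-X)\,\Omega_{M+1}(T_+X\cup x)\sqrt{J_-J_+}\ \asymp\ (s/a)^{\Delta}\,\Omega_M(X)\,\Omega_{M+1}(X\cup x).\tag{6}$$
This is the origin of the exponent $\Delta=\beta/4-\beta/8$.

### B. The cost of inserting a particle

**Lemma 5.** *If $Y$ is $(s,\delta_*,1)$-good, then $\omega(Y)\le Cs^{-\Delta}$.*

*Proof.* Take a step of width $4$ for the density $\rho_Y$ that vanishes on $[-1,1]$ and outside $I_s$. The maps $T_\pm$ fix $Y$ and $[-1,1]$, and are diffeomorphisms of $I_s$. Integrate (6) over the regular event of Lemma 3, on which $\#(X\cap[-1,1])\le C$. The Cauchy–Schwarz inequality and a change of variables give
$$c\,s^\Delta\omega(Y)\le\Big(2\int_{-1}^1dx\int 1_{\#(X\cap[-1,1])\le C}\ \Omega_Y^+(X\cup x)^2\,dX\Big)^{1/2}\le\sqrt{2(C+1)}.\qquad\square$$

We now extend this bound from ground states in a box to arbitrary invariant states of low energy. Put
$$\Upsilon(\varepsilon)=\begin{cases}\varepsilon^{\Delta},&\beta<8,\\ \varepsilon\log^2(2+1/\varepsilon),&\beta=8,\\ \varepsilon,&\beta>8.\end{cases}$$

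**Proposition 6.** *Let $\Phi$ on $\mathcal X_M$ and $\Psi$ on $\mathcal X_{M+1}$ be real rotation-invariant states with excess energies at most $\varepsilon N$, where $\varepsilon\ge1/N$. Then $\langle\Phi,b\Psi\rangle^2\le C\,\Upsilon(\varepsilon)$.*

*Proof.* By (4), $\|b\Psi\|\le2$, so we may assume that $\varepsilon$ is small. Let $s_j=2^js_0$ for $1\le j\le l$, where $s_l\le\varepsilon^{-1/2}<2s_l$. Put $q_j=\varepsilon+s_j^{-6}$. Let $Y_j$ be the exterior at scale $s_j$. Let $G_j$ be the indicator that $Y_j$ is $(s_j,\delta_*,1)$-good, and set $G_0=0$. The estimates in Steps 1 and 2 are written for $\Psi$, and hold equally for $\Phi$.

*Step 1: bad exteriors are rare.* Write $\psi=\Psi/\Omega_{M+1}$. By rotation invariance,
$$\int\sum_{i:\,x_i\in I_s}|\partial_i\psi|^2\,\Omega_{M+1}^2\le2s\varepsilon .\tag{7}$$
If $\mu(\mathcal D)\le e^{-2\lambda}$, the entropy inequality gives
$$\lambda\int_{\mathcal D}\psi^2d\mu\le\operatorname{Ent}_\mu(\psi^2)+e^{-\lambda}\int\psi^2d\mu .$$
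Fix $\delta\in\{\delta_*,\delta_*/8\}$. Apply this inequality for each admissible $Y_j$, with $\lambda=cs_j^2$. Lemma 2(i),(ii) and (7) give $\mathbb P_\Psi(\mathcal D(s_j,\delta/2))\le Cq_j$. Together with (3) for $p=6$ and Lemma 2(iii), this yields
$$\mathbb P_\Psi\big(Y_j\text{ is not }(s_j,\delta,1)\text{-good}\big)\le Cq_j .\tag{8}$$

*Step 2: relaxing the state in growing boxes.* Let $\mathsf P_j$ be the orthogonal projection onto functions of the form $F(Y_j)\,\Omega_{M+1}$. Define
$$\Psi_0=\Psi,\qquad \Psi_j=G_j\mathsf P_j\Psi+(1-G_j)\Psi_{j-1}.$$
Since $Y_j$ is a function of $Y_{j-1}$, induction shows that
$$\int F(Y_j)\,\Psi_j^2\le\int F(Y_j)\,\Psi^2\qquad\text{for all }F\ge0.\tag{9}$$
The Poincaré inequality and (7) give $\|G_j(\Psi-\mathsf P_j\Psi)\|^2\le C\varepsilon s_j^2$. Summing over scales gives $\|\Psi-\Psi_j\|^2\le C\varepsilon s_j^2$, and hence
$$\|\Psi_j-\Psi_{j-1}\|\le C\sqrt\varepsilon\,s_j .\tag{10}$$

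Put $G_j'=G_j(1-G_{j-1})$. We claim that
$$\|G_j'\Psi_{j-1}\|^2+\|G_j'\Psi_j\|^2\le Cq_j .\tag{11}$$
This is trivial for $j=1$. For $j\ge2$, the first term is bounded by (8) and (9). For the second, (8) and (9) allow us to restrict to exteriors $Y_j$ that are $(s_j,\delta_*/8,1)$-good. Outside $\mathcal D(s_j,\delta_*/8)$, the function $S$ is then $(s_{j-1},\delta_*/2,1)$-flat. By Lemma 2(ii),(iii), $\mu^+_{Y_j}(G_{j-1}=0)\le Ce^{-cs_j^2}$. Given such a $Y_j$, the state $\Psi_j$ is proportional to $\Omega_{Y_j}^+$, and (11) follows.

*Step 3: telescoping.* Let $O_j=\langle\Phi_j,b\Psi_j\rangle$. Then
$$O_{j-1}-O_j=\langle\Phi_{j-1}-\Phi_j,\,b\Psi_{j-1}\rangle+\langle\Phi_j,\,b(\Psi_{j-1}-\Psi_j)\rangle .$$
Both differences vanish where $G_j=0$, and $b$ commutes with functions of the exteriors. We split the rest into two parts.

Where $G_jG_{j-1}=1$, all four states are functions of $Y_{j-1}$ multiplied by $\Omega_{Y_{j-1}}$ or $\Omega^+_{Y_{j-1}}$. On such functions $b$ has norm at most $Cs_j^{-\Delta}$, by Lemma 5. By (10), this part contributes at most $C\sqrt\varepsilon\,s_j^{1-\Delta}$.

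Where $G_j'=1$, the box contains at most $4s_j+1$ particles, so $b$ has norm at most $C\sqrt{s_j}$ by (4). By (10) and (11), this part contributes at most
$$C\sqrt{s_jq_j}\,\min\big(\sqrt{q_j},\sqrt\varepsilon\,s_j\big)\le C\big(\varepsilon\sqrt{s_j}+\sqrt\varepsilon\,s_j^{-3/2}\big).$$
The sum of these bounds over $j\le l$ is $O(\sqrt\varepsilon)$.

It remains to bound $O_l$. The part with $G_l=1$ is at most $Cs_l^{-\Delta}\le C\sqrt\varepsilon\,s_l^{1-\Delta}$. The number of particles in $I_{s_l}$ is a function of $Y_l$, and is at most
$$Cs_l|S(is_l)|\le Cs_l\big[1+\min(|W(is_l)|^2,|W(is_l)|^6)\big].$$
By (2), (4), (8) and (9), the part with $G_l=0$ is therefore at most $C\sqrt{q_l}\sqrt{s_lq_l}\le C\sqrt\varepsilon$. Altogether,
$$|O_0|\le C\sqrt\varepsilon\sum_{j\le l}s_j^{1-\Delta}\le C\sqrt{\Upsilon(\varepsilon)}.\qquad\square$$

### C. Upper bounds on the resetting fraction

To apply Proposition 6, we need to know that removing particles from $\Psi_r$ does not create much energy. Let $r\le1$, and for $0\le j\le\lceil\log N\rceil+1$ put
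$$\Psi^{(j)}=B^j\Psi_r/\|B^j\Psi_r\|,\qquad f^{(j)}=f(\Psi^{(j)}),\qquad n=N-j .$$

Let $P_t^n$ be the semigroup of $n$ labelled particles with resetting and killing. Since $V\ge0$, the kernel of $P^N_t$ increases if we drop all killing that involves the last $j$ particles. Those particles then move freely and preserve Lebesgue measure. Integrating them out of $e^{-\theta_Nt}\Psi_r=P_t^N\Psi_r$ gives
$$e^{-\theta_Nt}\Psi^{(j)}\le P_t^n\Psi^{(j)}.$$
Pair this with $\Psi^{(j)}\ge0$ and let $t\downarrow0$. By the spectral theorem, $\Psi^{(j)}$ has finite energy, and
$$E_n+\mathcal E(\Psi^{(j)})+rn(1-f^{(j)})\le\theta_N\le E_N+rN .$$
Hence
$$\mathcal E(\Psi^{(j)})\le rNf^{(j)}+Cj .\tag{12}$$

Rotation invariance gives $\langle\Psi^{(j+1)},b\Psi^{(j)}\rangle=(2/N)\|B\Psi^{(j)}\|\ge\sqrt{f^{(j)}}$. Proposition 6 and (12) now yield
$$f^{(j)}\le C\,\Upsilon\Big(r\big(f^{(j)}+f^{(j+1)}\big)+\frac{C(j+1)}N\Big).$$
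The right side is at most $\frac14(f^{(j)}+f^{(j+1)})+\zeta_j$, with the following choices of $\zeta_j$.

- For $\beta<8$, Young's inequality gives $\zeta_j=Cr^{\Delta/(1-\Delta)}+C((j+1)/N)^\Delta$.
- For $\beta=8$, we have $C\Upsilon(\varepsilon)\le\varepsilon/(4r)+C'e^{-c/\sqrt r}$ for bounded $\varepsilon$. This gives $\zeta_j=Ce^{-c/\sqrt r}+C(j+1)/(rN)$.
- For $\beta>8$ and $r\le r_0$, with $r_0$ small, we get $\zeta_j=C(j+1)/N$.

Thus $f^{(j)}\le\frac13f^{(j+1)}+\frac43\zeta_j$. Iterating $\lceil\log N\rceil$ times and using $f^{(j)}\le1$, we obtain
$$f_N(r)\le\begin{cases}Cr^{\beta/(8-\beta)}+CN^{-\beta/8},&\beta<8,\\ Ce^{-c/\sqrt r}+C/(rN),&\beta=8,\\ C/N,&\beta>8,\ r\le r_0 .\end{cases}\tag{13}$$
This proves the upper bounds in Theorem 1.

By (1), every state with $\mathcal E(\Psi)\le\varepsilon N$ has $f(\Psi)\le\varepsilon/r+f_N(r)$. Take $r=\varepsilon^{1-\Delta}$ if $\beta<8$, and $r=r_0$ if $\beta>8$. This proves the upper bound in Theorem 2. Bounded values of $N$ are covered by enlarging $C$.

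### D. Lower bounds on the resetting fraction

We construct trial states by deforming the log-gas at random. One length scale suffices for $\beta\ne8$, and many are needed at $\beta=8$.

Let $K$ be a large constant, $l\ge1$ and $t\ge K$. For large $N$, choose $\xi_1,\dots,\xi_l$ with $N/\xi_j\in\mathbb N$ and $1\le\xi_j/((2K)^{j-1}t)\le2$. Then $\xi_{j+1}\ge K\xi_j$.

**Proposition 7.** *For all $N$ large enough, depending on $l$ and $t$, there is a nonnegative state $\Psi$ on $\mathcal X_N$ with*
$$f(\Psi)\ge c\,l^2\xi_l^{-2\Delta},\qquad \mathcal E(\Psi)\le CN\xi_l^{-2\Delta}\sum_{j\le l}\xi_j^{2\Delta-2}.$$

*Proof. Step 1: the state.* Fix a smooth $\chi\ge0$, supported in $(0,1)$, with integral one. For each $j$, cut $\mathbb T$ into cells of length $\xi_j$. To a cell $e$ of level $j$ with left end $x_e$, attach a periodic function $u_e$ with
$$u_e'(x)=\xi_j^{-1}\chi\big((x-x_e)/\xi_j\big)-1/N .$$
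For $\sigma=(\sigma_e)$ with entries in $[0,1]$, let $\tau_\sigma=\mathrm{id}+\sum_e\sigma_eu_e$. Since $|\tau_\sigma'-1|\le C/K$, this is a diffeomorphism of $\mathbb T$. Define the states
$$\Psi_\sigma(X)=\Omega_N(\tau_\sigma X)\prod_{x\in X}\tau'_\sigma(x)^{1/2},\qquad \Phi_\sigma(X)=\Omega_{N-1}(\tau_\sigma X)\prod_{x\in X}\tau'_\sigma(x)^{1/2}.$$
Let the $\sigma_e$ be independent Bernoulli variables, with mean $\pi_j=\frac14(\xi_j/\xi_l)^{2\Delta}$ at level $j$. For large $K$ we have $\sum_j\pi_j\le1/2$. Put
$$\Psi=(\mathbb E\Psi_\sigma^2)^{1/2},\qquad \Phi=(\mathbb E\Phi_\sigma^2)^{1/2}.$$

*Step 2: its energy.* Write $\tau=\tau_\sigma$ and $\mathcal V=N^{-1}\int[(\tau'-1)^2+(\tau'')^2]$. Change variables to $y_i=\tau(x_i)$.

By rotation invariance, the $y_i$-marginals of $(\partial_i\Omega_N)^2$, $\Omega_N\partial_i\Omega_N$ and $\Omega_N^2$ are constant, and the second is zero. Hence the kinetic energy of $\Psi_\sigma$ equals that of $\Omega_N$ times $N^{-1}\int(\tau')^3$, plus $O(N\mathcal V)$. Since $\int(\tau'-1)=0$, this factor is $1+O(\mathcal V)$.

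For the potential energy, fix $|u|\le N/2$ and write $\tau^{-1}(y+u)-\tau^{-1}(y)=u+h(y)$. Then $|h|\le|u|/2$. Over uniform $y$, the mean of $h$ is zero and its mean square is at most $Cu^2\mathcal V$. By Taylor's formula, the mean of $d(u+h)^{-2}$ is at most $d(u)^{-2}(1+C\mathcal V)$.

Both parts of the energy are nonnegative and $E_N\le CN$, so $\mathcal E(\Psi_\sigma)\le CN\mathcal V$. The scales grow geometrically, so $\mathbb E\mathcal V\le C\sum_j\pi_j\xi_j^{-2}$. Finally, $|\nabla\Psi|^2\le\mathbb E|\nabla\Psi_\sigma|^2$ gives the stated bound on $\mathcal E(\Psi)$.

*Step 3: one inserted particle.* Let $P=\prod_{x\in X}|1-e^{2\pi ix/N}|$. Under $\Omega_{N-1}^2$, its moments are [22]
$$\mathbb EP^\alpha=\prod_{j=0}^{N-2}\frac{\Gamma(1+j\beta/2)\,\Gamma(1+\alpha+j\beta/2)}{\Gamma(1+\alpha/2+j\beta/2)^2}\asymp N^{\alpha^2/(2\beta)}\qquad(\alpha>0\text{ fixed}).$$
Since the density of particles under $\Omega_N^2$ is one,
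$$Z:=\int\Omega_{N-1}(X)\,\Omega_N(X\cup0)\,dX=\frac{\mathbb EP^{\beta/2}}{(\mathbb EP^\beta)^{1/2}}\asymp N^{-\Delta}.\tag{14}$$

Let $\nu$ be the probability measure proportional to $1_{|x|\le1}\Omega_{N-1}(X)\Omega_N(X\cup x)$. Its conditional laws in boxes are the measures $\nu_Y$, with $M=N-1$. By the Cauchy–Schwarz inequality, an event for $X$ of probability $q$ under $\Omega_{N-1}^2$ has $\nu$-probability at most $\sqrt q/Z$.

Take $s=N/100$ and $\delta=s^{-1/20}$. By (3) with $\varepsilon=0$ and $p$ large, $S$ is $(s,\delta/2,1)$-flat with $\nu$-probability tending to one. Now apply Lemmas 2 and 3. The error $|\rho_Y-1||y|\le Cs^{-1/20}|y|$ is absorbed by the right side of (5). After translating by $-x$, we conclude that the $(s,1,A_0)$-regular configurations carry at least a third of the integral (14), for some constant $A_0$.

*Step 4: the overlap.* Fix $x\in\mathbb T$, and let $e_j$ be the cell of level $j$ that contains $x$. Let $\mathcal A$ be the set of $\sigma$ that vanish on $e_1,\dots,e_l$. It has probability at least $1/2$.

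For $\sigma\in\mathcal A$, let $\sigma+e_j$ denote $\sigma$ with the entry at $e_j$ raised to $1$, and put $\Psi_{\sigma,j}(X)=\Psi_{\sigma+e_j}(X\cup x)$. The vectors $\sigma+e_j$ are all distinct, and each has probability at least $\pi_j$ times that of $\sigma$. The Cauchy–Schwarz inequality therefore gives
$$\Phi(X)\,\Psi(X\cup x)\ge\mathbb E\Big[1_{\mathcal A}\,\Phi_\sigma(X)\max_j\sqrt{\pi_j}\,\Psi_{\sigma,j}(X)\Big].\tag{15}$$

Fix $\sigma\in\mathcal A$. Let $\mathcal R$ be the set of $X$ for which $\tau_\sigma(X)-\tau_\sigma(x)$ is $(s,1,A_1)$-regular, where $A_1$ is a large constant depending on $A_0$. We claim that, for $i<j$,
$$\int_{\mathcal R}\Phi_\sigma\Psi_{\sigma,j}\ge c\,\xi_j^{-\Delta},\qquad \int_{\mathcal R}\Phi_\sigma\sqrt{\Psi_{\sigma,i}\Psi_{\sigma,j}}\le C\xi_j^{-\Delta}(\xi_j/\xi_i)^{\Delta/4},\tag{16}$$
with constants independent of $K$.

For the first bound, use the coordinate $y=\tilde\tau(x')-\tilde\tau(x)$, where $\tilde\tau=\tau_{\sigma+e_j/2}$. The function $w_j(y)=u_{e_j}(x')-u_{e_j}(x)$ is a step of width $2\xi_j$, with $\rho=1$ and the inserted particle at $0$. Up to the bounded factor $\tau'_{\sigma+e_j}(x)^{1/2}$, the integrand becomes the left side of (6). Since $|w_j|\le1$, every configuration that is $(s,1,A_0)$-regular in this coordinate lies in $\mathcal R$. Step 3 now gives the lower bound $cZ(s/\xi_j)^\Delta$.

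For the second bound, use instead $\tilde\tau=\tau_{\sigma+(e_i+e_j)/4}$. Configurations in $\mathcal R$ are again regular in the new coordinate. The three states are displaced by
$$-\tfrac14(w_i+w_j),\qquad \tfrac14(3w_i-w_j),\qquad \tfrac14(3w_j-w_i),$$
and they enter with powers $1,\frac12,\frac12$. The linear terms $\Lambda_X$ in Lemma 4 cancel. With $\ell_i=\log(s/2\xi_i)$, the remaining terms add up to
$$-\frac\beta4\Big[\frac38(\ell_i-\ell_j)+\frac12\ell_j\Big]+\frac\beta8(\ell_i+\ell_j)=\Delta\ell_j+\frac\Delta4(\ell_i-\ell_j).$$
Together with (14), this proves (16).

For nonnegative numbers, $\max_jz_j\ge\sum_jz_j-\sum_{i<j}\sqrt{z_iz_j}$. Hence (15) and (16) give
$$\int\Phi(X)\Psi(X\cup x)\,dX\ge\xi_l^{-\Delta}\Big(c\,l-C\sum_{i<j}K^{-(j-i)\Delta/4}\Big)\ge c'\,l\,\xi_l^{-\Delta},$$
once $K$ is fixed large enough. Averaging over $x$ bounds $\langle\Phi,B\Psi\rangle/N$ from below, and this quantity is at most $\sqrt{f(\Psi)}$. $\square$

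**End of the proofs of Theorems 1 and 2.** With $l=1$ and $\xi=\xi_1$, Proposition 7 and (1) give
$$g_N(r)\ge c\,r\,\xi^{-\beta/4}-C\xi^{-2}.$$

For $\beta<8$, take $t$ to be a large constant times $r^{-4/(8-\beta)}$. Then $g_N(r)\ge cr^{8/(8-\beta)}$.

For $\beta>8$, take $t=K$. Then $g_N(r)/r\ge c$ for all $r\ge r_1$, with $r_1$ large.

For $\beta=8$, take $t=K$ and $l=\lceil C'/r\rceil$ with $C'$ large. Then $g_N(r)\ge(crl^2-Cl)\,\xi_l^{-2}\ge e^{-C''/r}$, because $\xi_l\le2(2K)^l$. This completes Theorem 1.

For the lower bound in Theorem 2 with $\beta<8$, take $l=1$ and $t$ a large constant times $\varepsilon^{-1/2}$. For $\beta>8$, let $\Psi$ be the state with $l=1$ and $t=K$, and consider $((1-\lambda)\Omega_N^2+\lambda\Psi^2)^{1/2}$ with $\lambda=c\varepsilon$. Its excess energy is at most $\lambda\mathcal E(\Psi)$, and its condensate fraction is at least $\lambda f(\Psi)$. $\square$

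### E. Counting statistics

By (1), $\mathcal E(\Psi_r)\le rNf_N(r)$. So (2) with $p=2$ bounds the second moment of the number of particles in any fixed interval, uniformly in $N$. Local limits therefore exist, and have unit intensity and finite second moments.

**Proof of Theorem 3(a).** Here $\mathcal E(\Psi_r)\le C$. Consider the variable
$$Z_\eta=\sum_x\frac{\eta^2}{\eta^2+x^2}-\pi\eta .$$
For the periodically extended configuration it equals $-\eta\operatorname{Im}W(i\eta)$. The points with $|x|>L$ contribute $O(\eta^2/L)$ in mean, so $Z_\eta$ converges in law along the subsequence. By (2) and Fatou's lemma, $\operatorname{Var}Z_\eta\le C$ under $\mathcal P$ for all large $\eta$.

Let $\varsigma$ be the spectral measure of $\mathcal P$, which is translation bounded. Then
$$\operatorname{Cov}(Z_\eta,Z_{\eta'})=\pi^2\eta\eta'\int e^{-(\eta+\eta')|q|}\,\varsigma(dq)=\frac{4\eta\eta'}{(\eta+\eta')^2}\operatorname{Var}Z_{(\eta+\eta')/2}.$$
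Taking $\eta=\eta'$ shows that $\varsigma([-q,q])\le Cq^2$ for small $q$. The number variance is thus at most $C\int\min(L^2,q^{-2})\,\varsigma(dq)=O(\log L)$.

The same formula shows that $l^{-1}\sum_{j=l+1}^{2l}Z_{2^j}$ has variance $O(1/l)$. This is a linear statistic whose test function tends to $1$ uniformly on bounded sets. As in Ref. [6], the number of points in a bounded interval is then an $L^2$ limit of functions of the outside configuration. $\square$

**Proof of Theorem 3(b).** On $\mathcal X_{N-1}$, consider the densities
$$\mathcal C_N(X)=\int_{-1}^1\Psi_r(X\cup x)^2\,dx,\qquad \mathcal P_N(X)=\frac1N\int_{\mathbb T}\Psi_r(X\cup x)^2\,dx .$$
The second is the law obtained by deleting a random particle, so it converges to $\mathcal P$. By the second-moment bound, the first converges to the reduced Campbell measure $\mathcal C$. This measure is obtained from $\mathcal P$ by summing over all ways of deleting one point of $[-1,1]$.

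Rotation invariance and the Cauchy–Schwarz inequality give
$$2Nf_N(r)=\langle b\Psi_r,B\Psi_r\rangle\le\sqrt2\,N\int\sqrt{\mathcal C_N\mathcal P_N}.$$
The last integral is the Hellinger affinity, which is upper semicontinuous under weak convergence. By Theorem 1 and the monotonicity of $g_N(r)/r$, we have $\liminf f_N(r)>0$. Hence $\mathcal C$ and $\mathcal P$ are not mutually singular.

If $\mathcal P$ were number rigid, the number of points in $[-1,1]$ would equal some function $F$ of the outside configuration under $\mathcal P$. It would equal $F-1$ under $\mathcal C$. The two measures would then be singular, a contradiction. $\square$

## IV. Conclusion

When resetting is applied before the conditioning on survival, its effect depends on the strength of the repulsion. On the ring with uniform resetting, any $r>0$ destroys number rigidity if $2\le\beta\le8$. For $\beta>8$, weak resetting is almost entirely suppressed and the gas stays rigid, while strong resetting destroys the rigidity.

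Several questions remain. We have determined orders of magnitude, but not amplitudes. The two bounds at $\beta=8$ do not match, and we have not described the range between $r_0$ and $r_1$ for $\beta>8$. The restriction $\beta\ge2$ makes the killing rate nonnegative, and is used in (12) and in Proposition 7. Finally, independent resetting to a single point of the line is not covered, since it lacks both rotation invariance and reversibility.

## Appendix A: Proof of Lemma 1

Write $\varrho=n/N$, $k_i=k(z-x_i)$, $k_i'=k'(z-x_i)$ and $F_i=\sum_{j\ne i}k(x_i-x_j)$. The addition formula for the cotangent gives
$$S^2+\pi^2\varrho^2=-\sum_ik_i'+2\sum_iF_ik_i .\tag{A1}$$
The left side is $WD$, where $D=S-i\pi\varrho$. Since $\operatorname{Im}S<0$, we have $|D|\ge\max(\pi\varrho,|S|,|W|)$. Moreover $|k_i|\le C/\eta$, and $\sum_i|k_i'|\le|S|/\eta$ by the Schwarz–Pick inequality.

We first show that, for real $a_i$,
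$$\int_0^N\Big|\frac{\sum_ia_ik_i}{D}\Big|^2\,d\operatorname{Re}z\le\frac1\varrho\sum_ia_i^2 .\tag{A2}$$
This is a form of Clark's relation [21]. The quotient is periodic, bounded and analytic in the upper half-plane, so it suffices to take $\eta=0$. There $|D|^{-2}=\operatorname{Im}(1/D)/(\pi\varrho)$, and the $k_i$ are real. The function
$$\Big(\sum a_ik_i\Big)^2\Big/D-\sum a_i^2k_i$$
has no real poles, so its mean equals its value at $i\infty$. The imaginary part of that value is
$$\frac\pi N\sum a_i^2-\frac{\pi}{2\varrho N^2}\Big(\sum a_i\Big)^2 ,$$
which proves (A2).

Now put $\lambda=\min(1,|W|)^{p-2}$, $\Theta=\lambda|W|^2$ and $g=\lambda\overline W/D$. Then $gWD=\Theta$ and $|\partial_ig|\le C\lambda|k_i'|/|D|$. Multiply (A1) by $g\Psi^2$ and integrate by parts, using $\partial_i\Omega_n^2=\beta F_i\Omega_n^2$. With $\psi=\Psi/\Omega_n$, we get
$$\mathbb E_\Psi\Theta\le C\,\mathbb E_\Psi\Big[\frac{\lambda|W|}\eta+\frac\lambda{\eta^2}\Big]+C\,(\mathbb E_\Psi\Theta)^{1/2}\Big(\int\Big|\frac{\sum_ik_i\partial_i\psi}D\Big|^2\Omega_n^2\Big)^{1/2}.$$
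The last integral does not depend on $\operatorname{Re}z$. Averaging over $\operatorname{Re}z$ and using (A2) bounds it by $2\varepsilon$. For $\eta\ge\eta_p$, Young's inequality bounds the first term by $\frac12\mathbb E_\Psi\Theta+C_p\eta^{-p}$. Since $\Theta$ is bounded for fixed $N$, (2) follows.

For (3), note that $(|W|-\delta/4)_+^2$ is subharmonic and at most $C_p\delta^{2-p}\Theta$. The mean value inequality on discs of radius $\delta s/2$ bounds the expectation of its supremum over $R(s,\delta)$ by $C_p\delta^{-p}(\varepsilon+(\delta s)^{-p})$. If $S$ is not flat, this supremum is at least $\delta^2/16$. Markov's inequality gives (3). $\square$

## Appendix B: The gas in a box

**Counting particles.** Suppose that $|S+i\pi\rho|\le\alpha\le C$ on $R(s,\delta)$, where $\delta\le1$. Then every interval $I\subset[-3s,3s]$ satisfies
$$\#(X\cap I)=\rho|I|+O\big(s(\alpha+\sqrt\delta)\big).\tag{B1}$$
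To see this, let $p_\eta(y)=-\pi^{-1}\operatorname{Im}k(y+i\eta)$ be the periodic Poisson kernel. Summing $p_{\delta s}*1_I$ over the particles gives $\rho|I|+O(\alpha s)$. If $y_1,y_2$ are the endpoints of $I$, then
$$|p_{\delta s}*1_I-1_I|(y)\le C\sqrt\delta\,s\,\big[p_{\sqrt\delta s}(y-y_1)+p_{\sqrt\delta s}(y-y_2)+p_s(y)\big].$$
Each term in the bracket has a bounded sum over the particles, which proves (B1).

**Proof of Lemma 2.** By (B1), a configuration that is flat with $\delta\le\delta_*$ has an admissible exterior. Part (iii) then follows from the triangle inequality.

Let $Y$ be admissible. The bound on $\operatorname{Im}S_Y(is)$ gives $\sum_{y\in Y}y^{-2}\le C/s$. This controls $S_Y'$, and so
$$|S_Y(z)|\le C\qquad(|z|\le s/2).\tag{B2}$$
The function $U(x)=\sum_{y\in Y}\log d(x-y)$ satisfies $U'=S_Y$ and $U''\le-c/s$ on $I_s$. Thus, on the convex set of ordered configurations, $\mu_Y$ and $\mu_Y^+$ have densities $e^{-\mathcal H}$ with $\nabla^2\mathcal H\ge c/s$. By the Bakry–Émery criterion [23], they satisfy
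$$\operatorname{Var}\psi+\operatorname{Ent}\psi^2\le Cs\int|\nabla\psi|^2 .$$
Moreover, a function with Lipschitz constant $\lambda$ deviates from its mean by $t$ with probability at most $2e^{-ct^2/(s\lambda^2)}$. This proves (i).

As a function of the particles, $S(z)$ has Lipschitz constant $C\sqrt s/\eta^2$. As a function of $z\in R(s,\delta)$, the difference $S-\bar S_Y$ has Lipschitz constant $C/(\delta^2s)$. A union bound over a grid of $C\delta^{-6}$ points gives
$$\mu_Y\Big(\sup_{R(s,\delta)}|S-\bar S_Y|>\delta/2\Big)\le e^{-c\delta^6s^2}.\tag{B3}$$

Under $\mu_Y^+$, delete one of the $m+1$ particles at random. This changes $S$ by at most $C/(\delta s)\le\delta/2$. The remaining particles, and likewise $X$ under $\nu_Y$, have a density with respect to $\mu_Y$ proportional to
$$\int_Ie^{\alpha(U(x)-U(0))}\prod_{i\le m}d(x-x_i)^\alpha\,dx .$$
Here $(\alpha,I)=(\beta,I_s)$ in the first case and $(\beta/2,[-1,1])$ in the second. By concavity of $U$ and (B2), this integral is at most $e^{Cs\log s}$. By Jensen's inequality on $[-1,1]$, it is at least $e^{-Cs}$. Both densities are therefore at most $e^{Cs\log s}$. Since $\delta^6s^2\ge s^{7/5}$, (B3) implies (ii). $\square$

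**From one scale to the next.** We claim the following. If $Y$ is $(s,\delta,\rho)$-good and $s^{-1/20}\le\delta\le\delta_*$, then there is a real $\rho'=\rho+O(\delta)$ such that
$$|\bar S_Y(z)+i\pi\rho'|\le C\Big(\frac{\delta|z|}s+\frac s{\eta^2}\Big)\qquad(|z|\le s/5,\ \eta\ge\sqrt s).\tag{B4}$$

Let $\chi$ be a smooth cutoff supported in $I_s$, equal to one on $I_{s/2}$, with $|\chi'|\le C/s$. Average (A1) under $\mu_Y$, and integrate the terms $\chi(x_i)F_ik_i$ by parts. The Poincaré inequality bounds the variance of $S(z)$ by $Cs^2/\eta^4$. For $|z|\le s/4$ we obtain
$$\bar S_Y(z)^2=\mathcal G(z)+O\Big(\frac s{\eta^2}+\frac{s^2}{\eta^4}\Big),\tag{B5}$$
where
$$\mathcal G(z)=-\pi^2\varrho^2-\sum_{y\in Y}k'(z-y)+2\,\mathbb E_{\mu_Y}\sum_{i\le M}(1-\chi(x_i))F_ik_i .$$
The function $\mathcal G$ is analytic for $|z|<s/2$ and real on the real axis.

On the upper half of the circle $|z|=s/4$, we have $|1-16z^2/s^2|=8\eta/s$. Where $\eta\ge\delta s$, goodness gives $|\bar S_Y^2+\pi^2\rho^2|\le C\delta$. Where $\eta<\delta s$, (B2) gives $|\bar S_Y|\le Cs/\eta$. In both cases (B5) yields
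$$\big|(1-16z^2/s^2)^5(\mathcal G(z)+\pi^2\rho^2)\big|\le C\delta .$$
The same bound holds on the lower half by reflection. By the maximum principle, $|\mathcal G+\pi^2\rho^2|\le C\delta$ for $|z|\le s/5$.

Define $\rho'>0$ by $\mathcal G(0)=-\pi^2\rho'^2$. The Schwarz lemma gives $|\mathcal G(z)-\mathcal G(0)|\le C\delta|z|/s$. Since $|\bar S_Y-i\pi\rho'|\ge\pi\rho'$, (B5) implies (B4).

**Proof of Lemma 3.** In this proof set $s_1=s$, $\delta_1=\delta$, $\rho_1=1$, and
$$s_{j+1}=s_j^{19/20},\qquad \delta_{j+1}=s_{j+1}^{-1/20}.$$
Let $l$ be the last index with $s_l\ge s_0$, and let $Y_j$ be the exterior at scale $s_j$. By Lemma 2(ii), with $\nu_Y$-probability at least $1/2$ none of the events $\mathcal D(s_j,s_j^{-1/10})$, $j\le l$, occurs. We work on this event.

Suppose that $Y_j$ is $(s_j,\delta_j,\rho_j)$-good, as it is for $j=1$. Then (B4) gives $\rho_{j+1}=\rho_j+O(\delta_j)$ with
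$$|S(z)+i\pi\rho_{j+1}|\le C\Big(\frac{\delta_j|z|}{s_j}+s_j^{-1/10}\Big)\qquad(|z|\le s_j/5,\ \eta\ge s_j^{9/10}).\tag{B6}$$
For $j<l$ it follows that $S$ is $(s_{j+1},\delta_{j+1}/2,\rho_{j+1})$-flat. Lemma 2(iii) then shows that $Y_{j+1}$ is good, and the induction continues. The densities stay in $[2/3,4/3]$, because $\sum_j\delta_j$ is small.

Put $\rho_Y=\rho_2$, which depends only on $Y$. For $j\ge2$, both $\rho_j$ and $\rho_{j+1}$ are within $C\delta_j$ of $\rho_Y$. We check (5) in three ranges.

- For $s_{j+1}\le|y|\le s_j/30$, apply (B1) at scale $|y|$ with parameter $s_j^{9/10}/|y|$, using (B6). The error is at most $C(\delta_jy^2/s_j+|y|s_j^{-1/40})$.
- For $s_j/30\le|y|\le s_j$ with $j\ge2$, flatness and (B1) give an error $Cs_j^{39/40}$. For $j=1$, admissibility gives an error $Cs\le C'y^2/s$.
- For $|y|\le s_{l+1}$, there are at most $4s_l\le C$ particles.

Each error is within the bound (5). The other condition in the definition of regularity follows from the admissibility of $Y$. $\square$

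## Appendix C: Proof of Lemma 4

Constants here may depend on $A$. Regularity gives $\#(X\cap[-t,t])\le C(1+t)$ for $t\le As$. Hence $\log J=O(\sum_i|v'(x_i)|)=O(1)$.

For $|u|\le N/2$ and $|h|\le|u|/2$, Taylor's formula reads
$$\log d(u+h)-\log d(u)=h\,k(u)-\frac{h^2}{2d(u)^2}+O(|h/u|^3).\tag{C1}$$
Apply it to every pair of particles. The linear terms define
$$\Lambda_X(v)=\frac\beta2\sum_{i<j}(v(x_i)-v(x_j))\,k(x_i-x_j).$$
For a step $w$ and a pair $\{y,y'\}\subset X$, put $q_w=(w(y)-w(y'))/d(y-y')$. The first formula of the lemma follows once we show that the cubic terms sum to $O(1)$ and that, for steps $w,\tilde w$ of widths $a\le\tilde a$,
$$\sum_{\text{pairs}}q_wq_{\tilde w}=\log(s/\tilde a)+O(1).\tag{C2}$$

If a pair has a point outside $[-s,s]$, then $|q_w|\le C/(s+|y-y'|)$. Moreover $q_w=0$ unless one of its points lies in $[-As,As]$. By the first regularity condition, such pairs contribute $O(1)$ to the quadratic and cubic sums.

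For pairs in $[-s,s]$ we have $|q_w|\le C/(a+\max(|y|,|y'|))$, so their cubic terms also sum to $O(1)$. Replacing $d(y-y')$ by $|y-y'|$ in (C2) costs $O(N^{-2})$ per pair. There remain three kinds of pairs.

- Pairs with a point in $[-\tilde a,\tilde a]$ contribute at most
$$C\sum_{|y|\le s}\frac{\min(1+|y|,\tilde a)}{(1+|y|)(\tilde a+|y|)}=O(1).$$
- Pairs lying beyond $\tilde a$ on the same side contribute $O(s^{-2})$ each, hence $O(1)$ in total.
- For $y>\tilde a$ and $y'<-\tilde a$, both quotients equal $1/(\rho(y-y'))+O(1/s)$. The error terms contribute $O(1)$.

Summation by parts with (5) gives
$$\sum_{\tilde a<y\le s}\ \sum_{\tilde a<-y'\le s}\frac1{(y-y')^2}=\rho^2\log\frac s{\tilde a}+O(1),\qquad \sum_{a<\pm y\le s}\frac1{|y|}=\rho\log\frac sa+O(1).\tag{C3}$$
The errors are bounded because $\int_1^s(t^2/s+t^{39/40})\,t^{-2}\,dt=O(1)$. The first formula in (C3) proves (C2).

For $\Omega_{M+1}$ we must add the pairs that contain the inserted particle $x$, where $v(x)=0$. By (C1), they contribute
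$$\frac\beta2\sum_{y\in X}v(y)\,k(y-x)+O(1).$$
Consider one step $w$ of width $a$. The points with $|y|\le a$ or $|y|>s$ contribute $O(1)$ to $\sum_y w(y)k(y-x)$. For $a<\pm y\le s$,
$$w(y)\,k(y-x)=\frac{w(\pm a)}y+O\Big(\frac1s+\frac1{y^2}\Big).$$
By the second formula in (C3), the sum equals $\rho\,(w(a)-w(-a))\log(s/a)+O(1)=\log(s/a)+O(1)$. This gives the second formula of the lemma. $\square$
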